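\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{fact}[lemma]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Wo}{W_*}
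\newcommand{\bS}{\bar S}
\newcommand{\bT}{\bar T}

\title{Low-rank Estimation from Arbitrary Rank-one Measurements:\\ Samples versus Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a recommendation system in which a user with features $\x$ gives a movie with features $\y$ the rating $\x^T\Wo\y$, where $\Wo$ is a $d_1\times d_2$ matrix of rank $k$. About $k(d_1+d_2)$ ratings contain enough information to predict most others exactly. Efficient methods attain this bound under conditions such as independence of $\x$ and $\y$, which fail when users choose what to rate. In this paper, we study the problem with no conditions on the measurements.

For every $D\le k\min(d_1,d_2)$, we give an algorithm that runs in time $(d_1d_2)^{O(D)}$ and makes $O(k^2d_1d_2/D)$ wrong predictions on {\em any} sequence of measurements, over any field. We prove a matching lower bound against polynomials of degree $D$, for ranks from two up to order $\min(d_1,d_2)^{1/3}$. It holds even when each of $\x$ and $\y$ is exactly standard Gaussian. In particular, degree $\Omega(k^2)$ is needed to save any constant fraction of the $d_1d_2$ measurements used by plain linear regression. Finally, assuming subexponential hardness of learning parity with noise, we show that no polynomial-time algorithm succeeds with $(d_1+d_2)\operatorname{polylog}(d_1+d_2)$ measurements, even at rank two with noiseless labels.
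\end{abstract}

\section{Introduction}\label{sec:intro}

Motivated by recommendation with side information, Jain and Dhillon \cite{JD} introduced the problem of low-rank matrix estimation using rank-one measurements (LRROM). A matrix $\Wo\in\R^{d_1\times d_2}$ of rank at most $k$ is observed through labels
\[
b_i=\x_i^T\Wo\y_i,\qquad 1\le i\le m,
\]
where the feature vectors $\x_i,\y_i$ are known. The problem contains rank-one matrix sensing, inductive matrix completion, and multi-label regression with missing labels. They proved that alternating minimization succeeds if the measurements have three concentration properties. For independent Gaussian features, this takes a number of measurements nearly linear in $d_1+d_2$. For inductive matrix completion their bound grows like $d_1d_2$, and they asked whether it can be brought down to about $k(d_1+d_2)$.

Later work gave a positive answer when the observed user and movie are drawn uniformly and independently and the instance is incoherent \cite{XJZ,Chen}. However, users choose which movies to rate, so in applications $\x$ and $\y$ are dependent. We call their joint distribution the {\em design}. An arbitrary design need not determine $\Wo$, so the natural goal is to predict the exact label of a new pair from the same design. We allow the predictor to have any form.

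Two methods work for every design. Linear regression ignores the rank, runs in polynomial time, and uses about $d_1d_2$ measurements. Exhaustive search over rank-$k$ matrices uses about $k(d_1+d_2)$ measurements and takes exponential time. This leaves a basic question: {\em how much can an algorithm with limited time gain from low rank alone?}

In this paper, we give matching upper and lower bounds for this question, the latter in the low-degree model. Assume throughout that $k\le d_1\le d_2$. At degree $D$, which corresponds to time $(d_1d_2)^{\Theta(D)}$, both bounds are
\begin{equation}\label{eq:tradeoff}
m\asymp d_1d_2\cdot\min\Bigl\{1,\frac{k^2}{D}\Bigr\},\qquad 1\le D\lesssim kd_1 .
\end{equation}
Thus low rank gives essentially no saving until $D\asymp k^2$. The number of measurements then falls like $1/D$, and it reaches the information-theoretic order $kd_2$ at $D\asymp kd_1$. We now describe our three results.\\[8pt]
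{\bf (a) Arbitrary measurements}: We give a deterministic algorithm that predicts each label before seeing it. It uses $(d_1d_2)^{O(D)}$ field operations per measurement and is wrong at most $\min\{d_1d_2,\,60k^2d_1d_2/D\}$ times (Theorem~\ref{thm:upper}). The measurements may be chosen by an adaptive adversary, and the bound involves no norm, condition number or bit length. If the design has a density, then this many measurements recover $\Wo$ itself.\\[8pt]
{\bf (b) Dependent Gaussian measurements}: We construct designs in which $\x$ and $\y$ are each exactly standard Gaussian, as in \cite{JD}, but are dependent. Let $2\le k\lesssim d_1^{1/3}$, and let $c>0$ be small in terms of $\epsilon$. If $m\le d_1d_2\min\{1-\epsilon,\,ck^2/D\}$, then no polynomial of degree $D$ strongly separates the data from independent Gaussian features with unrelated labels (Theorem~\ref{thm:lower}). The leading constant $1$ is sharp.\\[8pt]
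{\bf (c) Inductive matrix completion and multi-label learning}: We also prove lower bounds against all polynomial-time algorithms. Assuming that learning parity with noise (LPN) is subexponentially hard, $d\cdot2^{(\log d)^{\Omega(1)}}$ labels are needed for $d\times d$ matrices of rank two (Theorem~\ref{thm:lpn}). The labels are noiseless and the design is known. Under this assumption, the bound asked for in \cite{JD} cannot be attained efficiently for non-uniform sampling.\\[8pt]
The lower bounds have different strengths. Theorem~\ref{thm:lower} is unconditional and tight, but it concerns low-degree polynomials. Reading it as a bound on running time relies on the low-degree heuristic \cite{Wein}, which has known exceptions \cite{ZSWB,JV}. Theorem~\ref{thm:lpn} covers every algorithm, but it is conditional and its gap is smaller. Our algorithm uses exact arithmetic, and we make no claim about its tolerance to noise.

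{\bf Related Work}: Near-linear sample bounds are known for independent sub-Gaussian features \cite{CZ,ZJD,McRae} and for uniformly sampled, incoherent inductive matrix completion \cite{XJZ,Chen,YM}. Without side information, most of a uniformly sampled low-rank matrix can be completed with no incoherence assumption \cite{KLLST}. For arbitrary designs, nuclear-norm bounds give approximate predictions at a cost polynomial in the inverse accuracy \cite{Ledent}. Hardness results such as \cite{HMRW} require the output to have low rank, so they do not limit general predictors. To the best of our knowledge, neither side of \eqref{eq:tradeoff} was known for arbitrary designs.

Linearization in degree $D$ is a standard way to solve polynomial systems, including low-rank systems \cite{XL,FSS,JLV}. Those analyses concern generic or random equations, for which a trade-off of the form $d^2/D$ is familiar. Our contribution is a guarantee for all measurement sequences. The algorithm combines the bounded-degree closure of \cite{CEI} with the halving principle \cite{Littlestone}, and its analysis uses a weak form of Macaulay's bound on Hilbert functions \cite{Macaulay}.

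Our Gaussian construction belongs to the family of hidden non-Gaussian components \cite{DKS,MW}. For a single hidden direction, low-degree trade-offs such as $d^2/D$ appear in \cite{Damian}. Hidden directions of small variance have been used to argue hardness of sparse regression \cite{BDT,KKMR}. Here the hidden direction is a rank-$k$ matrix and each measurement must have rank one. Most of our work goes into the dependence on $k$ and the sharp constant. The reduction from LPN borrows two ideas: representing a parity by a low-degree polynomial on most inputs \cite{Daniely}, and storing sparse errors in a low-rank matrix \cite{JLS}.

{\bf Paper Organization}: Section~\ref{sec:upper} presents the algorithm and its analysis. Section~\ref{sec:gauss} proves the matching lower bound. Section~\ref{sec:imc} gives the reductions. Appendix~\ref{app:prelim} states the standard facts that we use, and Appendix~\ref{app:kernel} proves an estimate needed in Section~\ref{sec:gauss}.

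\section{Low-rank Matrix Estimation using Arbitrary Measurements}\label{sec:upper}

\begin{algorithm}[t]
\caption{Halving-LRROM: Prediction in Degree $D$}\label{alg:halving}
\begin{algorithmic}[1]
\STATE {\bf Input}: Dimensions $d_1,d_2$, rank bound $k$, degree $D$
\STATE {\bf Initialization}: $J\leftarrow\{f\in\calP_D: f(UV^T)\text{ is the zero polynomial in }U,V\}$, where $U$ and $V$ are $d_1\times k$ and $d_2\times k$ matrices of indeterminates
\FOR{each pair $(\x,\y)$}
\STATE $q\leftarrow$ the linear form $W\mapsto\x^TW\y$
\STATE Predict the majority value of $q$ for $J$; abstain if there is none
\STATE Receive the label $b$
\IF{$b$ was not predicted}
\STATE $J\leftarrow$ the smallest closed subspace containing $J$ and $q-b$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In this section, all matrices and vectors are over an arbitrary field $\F$. Let $\calP_j$ be the space of polynomials of degree at most $j$ in the entries of a $d_1\times d_2$ matrix $W$, and fix $D\ge1$. The algorithm maintains a space $J\subseteq\calP_D$ of polynomials known to vanish at $\Wo$.

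Call a subspace $J\subseteq\calP_D$ {\em closed} if $qf\in J$ for all $q\in\calP_1$ and $f\in J\cap\calP_{D-1}$. For closed $J$, define
\[
Q=\calP_D/J,\qquad Q^-=\calP_{D-1}/(J\cap\calP_{D-1})\subseteq Q,\qquad H=\dim Q,\qquad H^-=\dim Q^- .
\]
Multiplication by $q\in\calP_1$ then gives a well-defined linear map $\mu_q:Q^-\to Q$.

\begin{defn}
An element $b\in\F$ is a majority value of $q$ for $J$ if $\dim\ker\mu_{q-b}>H^-/2$.
\end{defn}

The kernels for two different values of $b$ intersect only in zero, so there is at most one majority value. Algorithm~\ref{alg:halving} predicts it. We count an abstention as a mistake.

\begin{theorem}\label{thm:upper}
Let $\Wo\in\F^{d_1\times d_2}$ have rank at most $k$, and let $1\le D\le kd_1$. On any sequence of pairs $(\x,\y)$ with labels $\x^T\Wo\y$, Algorithm~\ref{alg:halving} makes at most
\[
M=\min\Bigl\{d_1d_2,\ \Bigl\lfloor\frac{60k^2d_1d_2}{D}\Bigr\rfloor\Bigr\}
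\]
mistakes. The initialization and each round take $(d_1d_2)^{O(D)}$ field operations.
\end{theorem}

The proof shows that each mistake lowers $H$ by at least $H^-/2$. We therefore need to know that $H^-$ is never much smaller than $H$.

\begin{lemma}\label{lem:shadow}
If $J$ is closed and $1\notin J$, then $H^-\ge H^{1-1/D}$.
\end{lemma}
\begin{proof}
For $D=1$ we have $H^-=1$, so let $D\ge2$. Fix a monomial order that compares degrees first. Call a monomial of degree at most $D$ {\em standard} if it is not the leading monomial of an element of $J$. There are $H$ standard monomials, and $H^-$ of them have degree at most $D-1$. As $J$ is closed, every divisor of a standard monomial is standard.

Number the variables from $1$ to $d_1d_2$, and let the index $0$ stand for the constant $1$. Encode each standard monomial by the nondecreasing list of the indices of its $D$ factors. This gives a set of $H$ points in $\mathbb Z^D$. Deleting any one coordinate leaves the list of length $D-1$ that encodes a standard monomial of degree at most $D-1$. So each of the $D$ coordinate projections has at most $H^-$ points. Fact~\ref{fact:lw} now gives $H^{D-1}\le(H^-)^D$.
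\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The initial $J$ is closed, and its elements vanish at $\Wo$. The updates preserve both properties. Hence $1\notin J$ and $H\ge1$ throughout.

Initially, the substitution $W=UV^T$ embeds $Q$ into the space of polynomials of degree at most $D$ in $U$ and at most $D$ in $V$. So the initial value $H_0$ of $H$ satisfies
\begin{equation}\label{eq:H0}
H_0^{1/D}\le\left[\binom{kd_1+D}{D}\binom{kd_2+D}{D}\right]^{1/D}\le\frac{e^2(kd_1+D)(kd_2+D)}{D^2}\le\frac{4e^2k^2d_1d_2}{D^2}.
\end{equation}
At a mistake, the true label $b$ is not a majority value, so $\mu_{q-b}$ has rank at least $H^-/2$. The new $J$ contains $(q-b)\calP_{D-1}$. By Lemma~\ref{lem:shadow}, the new dimension $H'$ satisfies
\[
H'\le H-\tfrac12H^-\le H\bigl(1-\tfrac12H^{-1/D}\bigr).
\]
Using $(1-t)^{1/D}\le1-t/D$, we get
\[
(H')^{1/D}\le H^{1/D}-\frac1{2D}.
\]
So there are at most $2DH_0^{1/D}$ mistakes, and by \eqref{eq:H0} this is at most $60k^2d_1d_2/D$. Also, if $q$ lies in the span of the forms from earlier mistakes, then $q-b\in J$. In that case $\mu_{q-b}=0$ and the prediction is correct. Hence there are at most $d_1d_2$ mistakes.

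It remains to bound the cost. All spaces involved have dimension $(d_1d_2)^{O(D)}$. The initial $J$ is the kernel of an explicit linear map. To compute a closure, we repeatedly add the products of the variables with a basis of $J\cap\calP_{D-1}$. This stabilizes within $\dim\calP_D$ steps.

To find the majority value, compose $\mu_q$ with any linear projection of $Q$ onto $Q^-$, and bring the resulting square matrix to upper Hessenberg form by a similarity. This form is block triangular with unreduced diagonal blocks, and each block adds at most one to the dimension of any eigenspace. A majority value is thus an eigenvalue of more than $H^-/2$ blocks, one of which must have size one. So it suffices to test each diagonal entry by a rank computation.
\end{proof}

For integer features and integer $\Wo$ with labels bounded by $2^L$, the algorithm can be run modulo a prime larger than $2^{L+1}$. Its bit complexity is then $(d_1d_2)^{O(D)}$ times a polynomial in $L$ and the input length. The proof also never uses that a measurement has rank one, so the theorem holds for all linear measurements.

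\begin{corollary}\label{cor:batch}
Let $\F=\R$, and run Algorithm~\ref{alg:halving} on $m$ independent pairs from any design.
\begin{enumerate}
\item The predictor used in a uniformly random round errs on a new pair with probability at most $M/m$, averaged over the sample and the round.
\item If the design has a density and $m\ge M$, then almost surely the final predictor is correct on every pair. In particular, it returns each entry $\e_i^T\Wo\e_j$ of $\Wo$.
\end{enumerate}
\end{corollary}
\begin{proof}
The error probabilities of the $m$ rounds sum to the expected number of mistakes, which proves the first claim. For the second, fix $J$. The prediction at $(\x,\y)$ is correct exactly when $\mu_{q-\x^T\Wo\y}$ has rank less than $H^-/2$. This condition defines an algebraic set of pairs, which is either the whole space or has measure zero. So almost surely every round is a mistake until the predictor is correct everywhere, and after that $J$ never changes. After $M$ mistakes, no pair can cause another.
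\end{proof}

\section{Rank-one Matrix Sensing using Dependent Gaussian Measurements}\label{sec:gauss}

In this section, we show that the trade-off of Theorem~\ref{thm:upper} is optimal in the low-degree model. We keep the Gaussian features of \cite{JD} and change only how they are coupled. The idea is to make $\x$ and $\y$ almost orthogonal with respect to $\Wo$, and to put the label in the small amount by which they fail to be orthogonal.

Let $k\ge2$ and $0<\eta\le(d_1d_2)^{-8k}$. Let $U\in\R^{d_1\times k}$ and $V\in\R^{d_2\times k}$ be independent uniformly random matrices with orthonormal columns, and set $\Wo=UV^T$. For each measurement, draw independently:
\begin{itemize}
\item a number $s$ uniform on $[-1,1]$;
\item two lengths $r,r'$, each distributed as the norm of a standard Gaussian vector in $\R^k$;
\item a uniformly random orthonormal pair $\bu,\bv\in\R^k$;
\item standard Gaussian vectors $\bm g\in\R^{d_1}$ and $\bm g'\in\R^{d_2}$.
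\end{itemize}
Let $\theta=\arcsin(\eta s/(rr'))$ if $rr'\ge\sqrt\eta$, and let $\theta=0$ otherwise. Thus $|\theta|\le2\sqrt\eta$. Define
\[
\ba=r\bu,\qquad \ba'=r'(\bu\sin\theta+\bv\cos\theta),\qquad
\x=U\ba+(I-UU^T)\bm g,\qquad \y=V\ba'+(I-VV^T)\bm g'.
\]
Given $U,V,s$, each of $\x$ and $\y$ is standard Gaussian. The label is $\x^T\Wo\y=\eta s$ unless $rr'<\sqrt\eta$, which has probability at most $2\Pr(r^2<\sqrt\eta)\le\sqrt\eta$.

Let $\PP$ be the law of $m$ such triples $(\x,\y,s)$ with a common $U,V$. Let $\QQ$ be the law under which all the $\x$, $\y$ and $s$ are independent, with the same marginals. Any method that predicts half of the labels to within $\eta/10$ distinguishes $\PP$ from $\QQ$ on a few held-out triples. Indeed, under $\QQ$ a prediction is that close to $\eta s$ with probability at most $1/10$.

\begin{defn}
The degree-$D$ advantage is $\Adv_D=\sup_f \E_{\PP}f/\sqrt{\E_{\QQ}f^2}$. Here $f$ ranges over nonzero polynomials of total degree at most $D$ in the features, whose coefficients are arbitrary square-integrable functions of $s_1,\dots,s_m$.
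\end{defn}

If $\Adv_D$ is bounded, then no such $f$ strongly separates the two laws: its two means differ by at most a bounded number of its standard deviations under $\QQ$. This is the usual form of a low-degree lower bound \cite{Wein}.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$ there are $c,C_\epsilon>0$ with the following property. If $k\ge2$, $k^3\le cd_1$, $1\le D\le ckd_1$, and
\[
m\le d_1d_2\cdot\min\Bigl\{1-\epsilon,\ \frac{ck^2}{D}\Bigr\},
\]
then $\Adv_D\le C_\epsilon$.
\end{theorem}

We first express the advantage in the Hermite basis. Let $\calH_i$ be the space of Hermite polynomials of degree $i$ on $\R^k$, with the Gaussian inner product. We identify it with the symmetric tensors of order $i$, on which a $k\times k$ matrix $S$ acts by $\Gamma_i(S)=S^{\otimes i}$. Define $K^s_{ij}:\calH_j\to\calH_i$ by $\langle f,K^s_{ij}g\rangle=\E[f(\ba)g(\ba')\mid s]$, and put
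\[
\varphi_{ij}(S,T)=\E_s\Tr\bigl((K^s_{ij})^T\,\Gamma_i(S)\,K^s_{ij}\,\Gamma_j(T)^T\bigr).
\]
Given $U,V,s$, the Hermite coefficients of $(\x,\y)$ of bidegree $(i,j)$ form the matrix $U^{\otimes i}K^s_{ij}(V^{\otimes j})^T$. By Parseval's identity, $\Adv_D^2$ is the expected sum of the squared Hermite coefficients of degree at most $D$, conditional on $s_1,\dots,s_m$. Writing each square with an independent copy $U',V'$ of $U,V$ gives
\begin{equation}\label{eq:adv}
\Adv_D^2=\E_{S,T}\sum_{\sum_t(i_t+j_t)\le D}\ \prod_{t=1}^m\varphi_{i_tj_t}(S,T),\qquad S=U^TU',\quad T=V^TV'.
\end{equation}
The next lemma, proved in Appendix~\ref{app:kernel}, isolates the leading term, which has bidegree $(2,2)$. Let $c_k=\frac{k}{(k-1)(k+2)}\le\frac1k$, and define
\begin{equation}\label{eq:Phi}
\Phi(S,T)=\frac{\langle S,T\rangle^2+\Tr(ST^TST^T)}{2}-\frac{\|S^TT\|_F^2+\|ST^T\|_F^2}{k}+\frac{\|S\|_F^2\|T\|_F^2}{k^2}.
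\end{equation}

\begin{lemma}\label{lem:kernel}
There are absolute constants $c_0,C>0$ with the following property. Let $D<d_1d_2$ and $\|S\|_2,\|T\|_2\le1$. Suppose that $\xi=\|S\|_F^2/k$ and $\xi'=\|T\|_F^2/k$ are at most $c_0$. Then
\[
\sum_{i+j\le D}|\varphi_{ij}(S,T)|\le1+\frac1{d_1d_2}+c_k^2|\Phi(S,T)|+C\xi\xi'(\xi+\xi').
\]
\end{lemma}

For fixed $S$, the function $\Phi(S,\cdot)$ is a quadratic form on $\R^{k^2}$. Let $G_S$ be its symmetric matrix.

\begin{claim}\label{claim:form}
We have $\Tr G_S=0$, $\ \|G_S\|_2\le\frac12\|S\|_F^2+2\|S\|_2^2$, and $\|G_S\|_F\le3\|S\|_F^2$.
\end{claim}
\begin{proof}
The five terms of \eqref{eq:Phi} correspond to the self-adjoint maps that send $T$ to
\[
\tfrac12\langle S,T\rangle S,\qquad \tfrac12ST^TS,\qquad -\tfrac1kSS^TT,\qquad -\tfrac1kTS^TS,\qquad \tfrac1{k^2}\|S\|_F^2\,T.
\]
In units of $\|S\|_F^2$, their traces are $\frac12,\frac12,-1,-1,1$, and their Frobenius norms are at most $\frac12,\frac12,k^{-1/2},k^{-1/2},k^{-1}$. The first map has spectral norm $\frac12\|S\|_F^2$. The spectral norms of the others sum to at most $(\frac12+\frac3k)\|S\|_2^2$. The claim follows since $k\ge2$.
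\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_1>0$ be sufficiently small in terms of $\epsilon$, and take $c=c_1^2$. Below, $C$ denotes absolute constants. Put
\[
d_i'=d_i-2k-1,\quad \alpha=\frac{m}{d_1'd_2'},\quad \bS=\sqrt{d_1'}\,S,\quad \bT=\sqrt{d_2'}\,T,\quad \rho=\|\bS\|_F^2+\|\bT\|_F^2 .
\]
Let $\zeta=\epsilon/12$. Since $k^3\le cd_1$, we have $\alpha\le1-6\zeta$ and $\alpha D\le2ck^2$. There are two cases. In Case~1, $D\le c_1k^2$. In Case~2, $D>c_1k^2$, and we replace $D$ by $\max(D,k^2)$, which can only increase $\Adv_D$. In both cases,
\begin{equation}\label{eq:alphaD}
\alpha D\le2c_1k^2,\qquad D\le c_1kd_1.
\end{equation}

The function $\varphi_{ij}$ is homogeneous of degree $i+j$. So for any $z\in(0,1]$, the sum in \eqref{eq:adv} is at most $z^{-D}(\sum_{i+j\le D}|\varphi_{ij}(zS,zT)|)^m$. If $z^2\rho\le c_0kd_1'$, Lemma~\ref{lem:kernel} bounds this by
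\begin{equation}\label{eq:integrand}
z^{-D}\exp\bigl(1+z^4F+z^6R\bigr),\qquad\text{where}\quad F=\frac{\alpha}{k^2}|\Phi(\bS,\bT)|,\quad R=\frac{C\alpha\rho^3}{k^3d_1}.
\end{equation}
We may choose $z$ as a function of $\bS,\bT$. By Fact~\ref{fact:haar}, the joint density of $\bS,\bT$ is at most a constant times the standard Gaussian density. It therefore suffices to bound the expectation of \eqref{eq:integrand} when $\bS,\bT$ have independent $N(0,1)$ entries. Then $\rho$ is a $\chi^2$ variable with $2k^2$ degrees of freedom. We use the Gaussian estimates of Fact~\ref{fact:gauss} throughout.

Define the event
\[
\calG=\begin{cases}\{\|\bS\|_F^2\le(1+\zeta)k^2,\ \ \|\bS\|_2^2\le\zeta k^2,\ \ \rho\le4k^2\}&\text{in Case 1},\\ \{\rho\le20D\}&\text{in Case 2}.\end{cases}
\]
Take $z=1$ on $\calG$, and $z^2=\min(1,D/\rho)$ outside $\calG$. Both choices satisfy $z^2\rho\le c_0kd_1'$. We now bound the contributions separately.

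\begin{itemize}
\item {\bf Outside $\calG$}: Claim~\ref{claim:form} gives $F\le C\alpha\rho^2/k^2$. By \eqref{eq:alphaD}, $z^4F+z^6R\le C\alpha D^2/k^2\le D$. Moreover, $\E z^{-2D}\le\E(1+\rho/D)^D\le(3+2k^2/D)^D$. By Cauchy--Schwarz, the contribution is at most
\begin{equation}\label{eq:tail}
e^{D+1}\,(3+2k^2/D)^{D/2}\,\Pr(\calG^c)^{1/2}.
\end{equation}
In Case~1, $k\ge c_1^{-1/2}$ is large, so $\Pr(\calG^c)\le3e^{-\zeta^2k^2/8}$. As $D\le c_1k^2$, the bound \eqref{eq:tail} is at most $C$. In Case~2, $\Pr(\calG^c)\le2^{k^2}e^{-5D}\le e^{-4D}$, so \eqref{eq:tail} is at most $e(\sqrt5/e)^D\le e$.

\item {\bf On $\calG$, Case 1}: Here $R\le Ck^3/d_1\le C$. Fix an $\bS$ that satisfies the first two conditions of $\calG$, and let $G=\alpha G_{\bS}/k^2$. By Claim~\ref{claim:form}, $G$ has trace zero, $\|G\|_F\le6$, and
\[
2\|G\|_2\le\alpha(1+5\zeta)\le1-\zeta.
\]
Hence $\E_{\bT}\,e^F\le2e^{36/\zeta}$.

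\item {\bf On $\calG$, Case 2}: By Cauchy--Schwarz, it suffices to bound $\E[e^{2F}1_{\calG}]$ and $\E[e^{2R}1_{\calG}]$. By \eqref{eq:alphaD}, $\alpha\le2c_1$, and $\alpha\rho\le40c_1k^2$ on $\calG$.

Fix $\bS$ with $\|\bS\|_F^2\le20D$, and let $G=2\alpha G_{\bS}/k^2$. Then $2\|G\|_2\le400c_1\le\frac12$ and $\|G\|_F^2\le Cc_1^2\|\bS\|_F^2/k^2$. So $\E_{\bT}\,e^{2F}\le2\exp(\|\bS\|_F^2/(4k^2))$, and this has expectation at most $4$.

Next, $R\le Cc_1\rho^2/(kd_1)$ on $\calG$. If $\rho\le8k^2$, then $R\le C$. Otherwise, $\rho\le20c_1kd_1$ gives $R\le\rho/16\le(\rho-4k^2)/8$. Therefore $\E[e^{2R}1_{\calG}]\le C+2^{k^2}e^{-k^2}\le C+1$.
\end{itemize}
In both cases, the total is bounded in terms of $\epsilon$ alone.
\end{proof}

The factor $1-\epsilon$ cannot be replaced by $1+\epsilon$ as a statement about prediction. With high probability, $d_1d_2$ measurements from this design determine $\Wo$ by linear algebra. Note also that the labels are small compared with $\|\Wo\|_F$. The obstacle is therefore specific to exact or highly accurate prediction, and it is consistent with the approximate bounds of \cite{Ledent}.

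\section{Inductive Matrix Completion and Multi-label Learning}\label{sec:imc}

In this section, we prove lower bounds against all polynomial-time algorithms. We use inductive matrix completion in which the design is uniform on a known list of $n$ user--movie pairs. A {\em learner with $m$ labels} receives all the pairs $(\x_i,\y_i)$ and sees $m$ of their labels, chosen at random or adaptively. With probability at least $2/3$, it must output the correct labels of at least $3n/4$ pairs. In our main construction every $\y_i$ is a canonical basis vector, so it is also an instance of multi-label regression with missing labels.

\begin{assumption}[Subexponential LPN]\label{ass:lpn}
There are constants $\mu,\delta\in(0,\frac12)$ with the following property. For a uniform secret $\bm\sigma\in\{0,1\}^\lambda$, an LPN sample is a pair $(\ba,\tau)$. Here $\ba\in\{0,1\}^\lambda$ is uniform, and $\tau$ is $(-1)^{\ba^T\bm\sigma}$ with its sign flipped independently with probability $\mu$. No randomized algorithm running in time $2^{\lambda^{1/2+\delta}}$ distinguishes a source of such samples from a source of uniform pairs with advantage $1/2$ for all large $\lambda$.
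\end{assumption}

The best known algorithms take time $2^{\Theta(\lambda/\log\lambda)}$ \cite{BKW}, which is consistent with every $\delta<\frac12$.

\begin{theorem}\label{thm:lpn}
Let Assumption~\ref{ass:lpn} hold, and let $0<\gamma<2\delta/(1+2\delta)$. There is no polynomial-time learner with $d\cdot2^{(\log d)^\gamma}$ labels for $d\times d$ matrices of rank at most two. This holds even if $n\le d^2$, all labels are $\pm1$, each $\x_i$ lies in $\{0,\pm1\}^d$, and each $\y_i$ is a canonical basis vector.
\end{theorem}

We will construct pseudorandom labels that agree with a linear function on most of the list. The following lemma absorbs the remaining errors into a rank-one matrix, without knowing where they are.

\begin{lemma}\label{lem:absorb}
Let $1/n\le\nu\le1$. Let $E\subseteq[n]$ contain each index independently with probability at most $\nu$. In polynomial time, and independently of $E$, one can sample $0/1$ vectors $\x_i'$ and canonical basis vectors $\y_i$, for $i\in[n]$, all of dimension $O(n\sqrt\nu\log^3n)$, with the following property. With probability $1-o(1)$, for every $\bm t\in\R^n$ supported on $E$ there are $\bu,\bv$ such that
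\[
(\bu^T\x_i')(\bv^T\y_i)=t_i\qquad\text{for all }i\in[n].
\]
\end{lemma}
\begin{proof}
Let $B=\lceil\nu^{-1/2}\rceil$ and $\ell=\lceil C\log n\rceil$ for a large constant $C$. Split $[n]$ into at most $2\nu n$ groups. Each group consists of at most $B$ {\em columns}, and each column has at most $B$ indices. Let $\y_i$ indicate the column of $i$. For each group, draw $\ell$ independent uniformly random maps from the group to $[2\ell^2B]$. The vector $\x_i'$ has one coordinate for each triple of a group, a map and a value. It indicates the $\ell$ values assigned to $i$. The dimensions are as claimed.

A group contains at most $4$ elements of $E$ in expectation. So with probability $1-o(1)$, every group contains at most $\ell$. Call a column {\em marked} if it meets $E$. The marked columns of a group contain at most $\ell B$ indices. Call a map {\em good} if no element of $E$ in the group shares its value with another of these indices. Each map is good with probability at least $1-\ell\cdot\ell B/(2\ell^2B)=\frac12$. So with probability $1-o(1)$, every group has a good map.

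Choose one good map in each group. For $i\in E$, put $t_i$ in the coordinate of $\bu$ that this map assigns to $i$, and set all other coordinates to zero. Let $\bv$ indicate the marked columns. If $i$ lies in a marked column, then $\bu^T\x_i'=t_i$ and $\bv^T\y_i=1$. Otherwise $\bv^T\y_i=0=t_i$.
\end{proof}

In particular, suppose that $b_i=\bw^T\z_i$ for all $i\notin E$. Apply the lemma with $t_i=b_i-\bw^T\z_i$, and let $\x_i$ be the concatenation of $\z_i$ and $\x_i'$. Then, for every $i$,
\begin{equation}\label{eq:ranktwo}
b_i=\x_i^T\Wo\y_i,\qquad \Wo=\begin{bmatrix}\bw\bm1^T\\ \bu\bv^T\end{bmatrix},\qquad \operatorname{rank}\Wo\le2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Given such a learner, we build a distinguisher for LPN. Constants may depend on $\mu$. Let $h$ be an odd integer of order $\lambda^\delta/\log^2\lambda$, and for a large constant $C$ set
\[
d=2^{\lceil Ch\sqrt\lambda\log\lambda\rceil},\qquad n=\bigl\lceil10d\,2^{(\log d)^\gamma}\bigr\rceil.
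\]
Then $\log d=o(\lambda^{1/2+\delta})$ and $(\log d)^\gamma=o(h)$.

For each $i\in[n]$, draw a uniform sign $b_i$ and $h$ new samples $(\ba_l,\tau_l)$ from the source. Form the record $(\ba_l,b_i\tau_l)_{l\le h}$. Let $\z_i$ list all monomials of degree at most $h(2C'\sqrt\lambda+1)$ in the entries of this record, where the constant $C'$ is chosen below. For large $C$, there are at most $d/2$ such monomials.

Suppose that the source is LPN, and fix $\bm\sigma$. By Hoeffding's inequality, we can choose $C'$ so that the integer $\ba^T\bm\sigma$ is within $C'\sqrt\lambda$ of its mean except with probability $(\frac12-\mu)/2$. Let $p$ be a polynomial of degree at most $2C'\sqrt\lambda$ that equals $(-1)^j$ at each integer $j$ in this window. The $h$ numbers
\[
b_i\tau_l\,p(\ba_l^T\bm\sigma),\qquad 1\le l\le h,
\]
equal $b_i$ independently, each with probability at least $\frac12+(\frac12-\mu)/2$. So a strict majority of them equal $b_i$, except with probability at most $\nu=e^{-c'h}$ for a constant $c'>0$.

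Apply to these numbers the multilinear polynomial that computes majority on $\{\pm1\}^h$. If a strict majority of its inputs are fixed to $b_i$, it is identically $b_i$, whatever real values the other inputs take. The composition is a polynomial in the record, of degree at most $h(2C'\sqrt\lambda+1)$. Hence there is a vector $\bw$, depending only on $\bm\sigma$, such that the events $\bw^T\z_i\ne b_i$ are independent and have probability at most $\nu$.

We have $\nu\ge1/n$ and $n\sqrt\nu\log^3n=o(d)$. So Lemma~\ref{lem:absorb} and padding with zeros give pairs $\x_i,\y_i\in\R^d$ that satisfy \eqref{eq:ranktwo} with probability $1-o(1)$. These pairs are computed without knowledge of $\bm\sigma$. The entries of $\Wo$ are rationals with $\operatorname{poly}(\lambda)$ bits.

Run the learner for its allotted time, answering its queries with the $b_i$. Accept if it gets at least $3n/4$ labels right. For an LPN source, we accept with probability at least $2/3-o(1)$. For a uniform source, the $b_i$ are independent of all the features. The learner sees at most $n/10$ of them, so we accept with probability $o(1)$. The running time is $\operatorname{poly}(d)=2^{o(\lambda^{1/2+\delta})}$, which contradicts Assumption~\ref{ass:lpn}.
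\end{proof}

Larger gaps follow from two conjectures in high-dimensional statistics. For a law $\pi$ on $\R$, consider $n$ independent vectors $\z_i\in\R^d$. They are either standard Gaussian, or they have law $\pi$ along a uniformly random hidden unit vector $\bu$ and are independent standard Gaussians orthogonal to it. We call the task of telling these cases apart the {\em $\pi$-problem}, and we work with exact real arithmetic.

\begin{claim}\label{claim:ngca}
Fix $0<\epsilon<1/5$ and $a\ge2$.
\begin{enumerate}
\item Let $\pi=(1-\nu)\delta_0+\nu N(0,1/\nu)$ with $\nu=d^{-2/5}$. A polynomial-time learner with $m=\lfloor d^{6/5-\epsilon}\rfloor$ labels for $2d\times2d$ matrices of rank at most two solves the $\pi$-problem with $n=10m$.
\item Let $\pi$ be the equal mixture of $N(\pm\sqrt{1-\sigma^2},\sigma^2)$ with $\sigma=d^{-a-1}$, and let $d\le m\le d^2$. Suppose that a polynomial-time learner for $d\times d$ matrices of rank one uses $m$ labels, tolerates label errors of size $d^{-a}$, and predicts to within $1/d$. Then it solves the $\pi$-problem with $n=10m$.
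\end{enumerate}
In both cases, the advantage is at least $2/3-o(1)$.
\end{claim}
\begin{proof}
For the first part, let $b_i$ be the first coordinate of $\z_i$. Whenever $\bu^T\z_i=0$, it is a fixed linear function of the other coordinates. Use those coordinates as features and apply \eqref{eq:ranktwo}, noting that $n\sqrt\nu\log^3n=o(d)$. In the Gaussian case, the labels are continuous and independent of the features, so almost surely no unseen label is predicted.

For the second part, draw independent signs $s_i$. Use $\x_i=\y_i=\sqrt{1+2s_i/d}\,\z_i$ and $b_i=1+2s_i/d$. In the hidden case, with high probability every $b_i$ is within $d^{-a}$ of $\x_i^T\bu\bu^T\y_i$, so the learner recovers $3n/4$ of the signs. In the Gaussian case, the laws of $\x_i$ given $s_i=1$ and $s_i=-1$ have total variation distance $O(d^{-1/2})$. With high probability, the learner then recovers at most a $\frac12+o(1)$ fraction of the unseen signs.
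\end{proof}

The first problem is that of a planted sparse vector, for which known polynomial-time methods need about $(\nu d)^2=d^{6/5}$ samples \cite{MW}. The second is that of a Gaussian mixture with unknown covariance, for which they need about $d^2$ samples at inverse-polynomial $\sigma$ \cite{DDW,ZSWB}. If these thresholds are optimal, then every efficient learner needs $d^{6/5-o(1)}$ labels, and every noise-tolerant one needs $d^{2-o(1)}$. Deriving the full quadratic bound for noiseless labels from a standard cryptographic assumption remains open.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{fact}[Loomis--Whitney \cite{LW}]\label{fact:lw}
Let $A\subset\mathbb Z^D$ be finite, and let $\pi_j$ delete the $j$-th coordinate. Then $|A|^{D-1}\le\prod_{j=1}^D|\pi_jA|$.
\end{fact}

\begin{fact}[{\cite[Chapter 7]{Eaton}}]\label{fact:haar}
Let $d'=d-2k-1>0$. The $k\times k$ corner $S$ of a uniformly random $d\times d$ orthogonal matrix has density
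\[
\pi^{-k^2/2}\prod_{j=0}^{k-1}\frac{\Gamma((d-j)/2)}{\Gamma((d-k-j)/2)}\cdot\det(I-S^TS)^{d'/2}\qquad\text{on }\{\|S\|_2\le1\}.
\]
\end{fact}
Each ratio of gamma functions is at most $(d/2)^{k/2}$, and $\det(I-S^TS)\le e^{-\|S\|_F^2}$. So the density of $\sqrt{d'}S$ is at most $(d/d')^{k^2/2}$ times the standard Gaussian density. This factor is bounded when $k\ge2$ and $k^3\le d$.

\begin{fact}[Gaussian estimates]\label{fact:gauss}
Let $\bm g\sim N(0,I_n)$, $\rho=\|\bm g\|_2^2$, and $0<\zeta\le1$.
\begin{enumerate}
\item For $t<\frac12$, $\E e^{t\rho}=(1-2t)^{-n/2}$. Also, $(\E\rho^D)^{1/D}\le n+2D$ and $\Pr(\rho>(1+\zeta)n)\le e^{-\zeta^2n/8}$.
\item A $k\times k$ standard Gaussian matrix has spectral norm above $2\sqrt k+t$ with probability at most $e^{-t^2/2}$, for $t\ge0$.
\item If $G$ is symmetric, $\Tr G=0$, and $2\|G\|_2\le1-\zeta$, then $\E e^{|\bm g^TG\bm g|}\le2e^{\|G\|_F^2/\zeta}$.
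\end{enumerate}
\end{fact}
The last item follows by diagonalizing $\pm G$ and using $-\frac12\log(1-2t)\le t+t^2/\zeta$ for $2|t|\le1-\zeta$.

Below, $\kappa=k/2$, $(a)_n=a(a+1)\cdots(a+n-1)$, and $L_n^{(a)}$ is the Laguerre polynomial.

\begin{fact}[Spherical harmonics, see \cite{DX}]\label{fact:harm}
Let $k\ge2$, and let $Y$ denote a spherical harmonic of degree $\ell$ on the unit sphere of $\R^k$.
\begin{enumerate}
\item For a uniform orthonormal pair $\bu,\bv$, we have $\E[Y(\bv)\mid\bu]=\lambda_\ell Y(\bu)$. Here $\lambda_\ell=0$ for odd $\ell$, and $\lambda_{2t}=(-1)^t(\frac12)_t/(\kappa-\frac12)_t$.
\item The space $\calH_i$ is the orthogonal sum, over $\ell+2n=i$, of the spaces of functions of the form $u^{\ell/2}L_n^{(\ell+\kappa-1)}(u)\,Y(\ba/\|\ba\|_2)$, where $u=\|\ba\|_2^2/2$.
\item For $a>-1$ and $b>0$,
\[
\int_0^\infty u^ae^{-u}L_n^{(a)}(u)^2\,du=\frac{\Gamma(n+a+1)}{n!},\qquad \int_0^\infty u^{b-1}e^{-u}L_n^{(a)}(u)\,du=\frac{\Gamma(b)\,(a-b+1)_n}{n!}.
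\]
\end{enumerate}
\end{fact}

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

Let $K_{ij}$ and $\varphi^0_{ij}$ be defined like $K^s_{ij}$ and $\varphi_{ij}$, but with $\theta=0$. We divide the proof into four parts. The first passes to $\theta=0$, and the other three bound $\varphi^0_{ij}$.

\begin{proof}[Part 1: Removing the label]
Let $f\in\calH_i$ and $g\in\calH_j$ have unit norm, with $j\le D$. Condition on $s,r,r'$ and on the oriented plane of $\bu,\bv$. Then $r'\bv$ is uniform on a circle, and $\ba'$ is its rotation through a fixed angle of size $|\theta|\le2\sqrt\eta$. On this circle, $g$ is a trigonometric polynomial of degree at most $D$. Parseval's identity on the circle, followed by averaging, gives $\E[(g(\ba')-g(r'\bv))^2\mid s]\le4D^2\eta$.

Hence, in orthonormal bases, corresponding entries of $K^s_{ij}$ and $K_{ij}$ differ by at most $2D\sqrt\eta$. All these entries are at most $1$ in absolute value, and there are at most $(D+1)^{2k}$ of them with $i+j\le D$. Since $\Gamma_i(S)$ and $\Gamma_j(T)$ are contractions,
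\[
\sum_{i+j\le D}|\varphi_{ij}-\varphi^0_{ij}|\le4D(D+1)^{2k}\sqrt\eta\le\frac1{d_1d_2}.\qedhere
\]
\end{proof}

\begin{proof}[Part 2: Diagonalizing the coupling]
Work in the Gaussian $L^2$ space on $\R^k$. Let $P_i$ project onto $\calH_i$, and let $\Pi_\ell$ project onto the functions $Y(\ba/\|\ba\|_2)$ with $Y$ a spherical harmonic of degree $\ell$. The lengths $r,r'$ are independent of each other and of the directions. So Fact~\ref{fact:harm} gives
\[
K_{ij}=P_iKP_j,\qquad K=\sum_\ell\lambda_\ell\Pi_\ell .
\]
Therefore $\varphi^0_{00}=1$, and every other $\varphi^0_{ij}$ vanishes unless $i$ and $j$ are both positive and even.

Let $1\le t\le p$ and $n=p-t$. The variable $u=\|\ba\|_2^2/2$ has the gamma law with shape $\kappa$. By Fact~\ref{fact:harm}, the projection onto $\calH_{2p}$ of a unit vector in the range of $\Pi_{2t}$ has squared norm
\begin{equation}\label{eq:w}
w_{p,t}=\frac{(\kappa)_t^2\,(t)_n^2}{n!\,(\kappa)_{p+t}}\le1 .
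\end{equation}
In particular, $\lambda_2w_{1,1}=-\frac1{k-1}\cdot\frac k{k+2}=-c_k$. Identify $\calH_2$ with the symmetric matrices, on which $\Gamma_2(S)$ acts by $Z\mapsto SZS^T$. Then $K_{22}=-c_k\Pi$, where $\Pi$ removes the component along $I/\sqrt k$. Expanding both copies of $\Pi$ and using $\Tr\Gamma_2(Z)=\frac12((\Tr Z)^2+\Tr(Z^2))$, we get
\[
\varphi^0_{22}(S,T)=c_k^2\Tr\bigl(\Pi\,\Gamma_2(S)\,\Pi\,\Gamma_2(T)^T\bigr)=c_k^2\,\Phi(S,T).\qedhere
\]
\end{proof}

\begin{proof}[Part 3: Bounding each bidegree]
Let $B_p=\|P_{2p}|K|P_{2p}\|_2$ and $\psi_p(S)=B_p\|\Gamma_{2p}(S)\|_F$. Write $K=|K|^{1/2}\operatorname{sgn}(K)|K|^{1/2}$, and apply Cauchy--Schwarz to the trace. This gives
\begin{equation}\label{eq:psi}
|\varphi^0_{2p,2p'}(S,T)|\le\psi_p(S)\,\psi_{p'}(T).
\end{equation}
Different harmonic degrees remain orthogonal after projection, so $B_p=\max_{1\le t\le p}|\lambda_{2t}|w_{p,t}$. Put $\beta_p=p!/(\kappa)_p\le1$. Since $\kappa\ge1$, comparing factors gives $|\lambda_{2t}|\le\beta_t$. We also have $(t)_n\le p!/t!$ and $(t)_n/n!=\binom{p-1}{t-1}$. So \eqref{eq:w} yields
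\[
w_{p,t}\le\frac{\beta_p}{\beta_t}\binom{p-1}{t-1}\frac{(\kappa)_t}{(\kappa+p)_t}.
\]
The right side is at most $2^p\beta_p/\beta_t$. It is also at most $\beta_p/\beta_t^2$, because $\binom{p-1}{t-1}\le p^t/t!$ and $(\kappa+p)_t\ge p^t$. Using $w_{p,t}\le\sqrt{w_{p,t}}$ for the second bound, we obtain
\begin{equation}\label{eq:Bp}
B_p\le\min\bigl\{2^p\beta_p,\ \sqrt{\beta_p}\bigr\}.
\end{equation}

We may assume that $S\ne0$. Let $v=\|S\|_F^2=k\xi$ and $\omega=\|S\|_2^2\le\min(1,v)$. As formal power series,
\[
\sum_i\|\Gamma_i(S)\|_F^2\,z^i=\det(I-zS^TS)^{-1}=\exp\Bigl(\sum_{j\ge1}\Tr\bigl((S^TS)^j\bigr)\frac{z^j}j\Bigr).
\]
Since $\Tr((S^TS)^j)\le v\omega^{j-1}$, the coefficients are at most those of $(1-\omega z)^{-v/\omega}$. That is,
\begin{equation}\label{eq:Gamma}
\|\Gamma_i(S)\|_F^2\le\frac1{i!}\prod_{j=0}^{i-1}(v+j\omega)\le v^i .
\end{equation}
In particular, $\psi_1(S)\le4\xi$.
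\end{proof}

\begin{proof}[Part 4: Summing the higher degrees]
We show that $\sum_{p\ge2}\psi_p(S)\le C\xi^2$. Together with \eqref{eq:psi} and the same bounds for $T$, this shows that the bidegrees other than $(0,0)$ and $(2,2)$ contribute at most $C\xi\xi'(\xi+\xi')$, which proves the lemma.

Let $k_0$ be a large absolute constant, and set $c_0=1/(2k_0)$. If $k\le k_0$, then $v\le\frac12$ and $\psi_p(S)\le v^p$, so the sum is at most $2k_0^2\xi^2$. Now let $k>k_0$.

\begin{itemize}
\item {\bf Terms with $2\le p\le k/32$}: Combine the first bound of \eqref{eq:Bp} with \eqref{eq:Gamma}, $\beta_p\le p!/\kappa^p$, and $p!\le\sqrt{(2p)!}$. This gives
\[
\psi_p(S)\le(4\xi+8p\omega/k)^p.
\]
The base is at most $\frac12$ since $\omega\le1$, and at most $12p\xi$ since $\omega\le v$. Hence $\psi_p(S)\le(12p\xi)^22^{2-p}$, and these terms sum to at most $C\xi^2$.

\item {\bf Terms with $p>k/32$}: Let $N=\lceil v\rceil\le2k/k_0$. In \eqref{eq:Gamma}, the first four factors have product at most $24v^4\le v^4(N)_4$, and each later factor is at most $N+j$. Thus
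\[
\|\Gamma_{2p}(S)\|_F^2\le v^4\binom{N+2p}{N}\le v^4\bigl(ek_0(1+p/k)\bigr)^{2k/k_0}\le v^4(1+p/k)^{k/6}.
\]
The middle step uses that $(e(1+2p/N))^N$ increases with $N$, and the last holds for large $k_0$. On the other hand, $j=\lfloor\kappa\rfloor-1$ lies in $[k/3,k]$, so
\[
1/\beta_p\ge\binom{j+p}{j}\ge(1+p/k)^{k/3}.
\]
The second bound of \eqref{eq:Bp} now gives $\psi_p(S)\le k^2\xi^2(1+p/k)^{-k/12}$. These terms sum to at most $Ck^2(33/32)^{-k/12}\xi^2$, which is $O(\xi^2)$ uniformly in $k$.\qedhere
\end{itemize}
\end{proof}

\end{document}
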